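# Optimal Nonconvex Constraint Aggregation, with an Application to Insurance of Catastrophic Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of finding the least parameter $p$ for which $m$ inequalities, continuous in $(p,x)$ and convex in $x$, have a solution in a convex compact set. Digas, Ermoliev and Kryazhimskii proved the convergence of an algorithm that solves, at each step, a problem with one aggregated inequality. We give an algorithm with the same subproblems that converges under the same assumptions. Provided it is given a bound $K$ on the norm of the constraints, we estimate the number of subproblems it needs to reach residual $\varepsilon$. If the constraints are $L$-Lipschitz in $p\in[0,1]$, $m\ge2$, and $\varepsilon$ is small relative to $K$ and $L$, the worst-case number is of order
$$m\ln\Big(1+\frac{K^2}{m\varepsilon^2}\Big)+\frac L\varepsilon\min\Big\{m,\frac{K^2}{\varepsilon^2}\Big\}.$$
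No method, even a randomized one, that accesses the convex set only through aggregated problems improves this order. For the insurance model our algorithm converges geometrically, while the error of the original algorithm after $k$ steps can be of order $k^{-1/2}$.

## 1 Introduction

Digas, et al. (1998) reduced the guaranteed insurance of regional property to the minimization of a scalar $p$ under constraints $h(p,x)\le0$ that are convex in $x$ but not in $(p,x)$. They extended the constraint aggregation principle of Ermoliev, et al. (1997) to this problem. Their Theorem 5.1 asserts convergence to the solution set and gives no rate. Such problems were later studied under the name of optimal compatibility, by Kryazhimskii and Paschenko (2001), who gave accuracy estimates and a regularization in Hilbert spaces, and by Rovenskaya (2004) in Banach spaces. Aggregated problems also underlie surrogate duality; see Boros (1986) and Müller, et al. (2022).

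Complexity is well understood when there is no parameter. Nemirovski and Yudin (1983) and Braun, et al. (2017) treat convex minimization, and Klein and Young (2015) treat aggregation in packing and covering. The preprint *Optimal oracle complexity across all dimensions* (2026) gives the exact order for Lipschitz convex minimization in every dimension. The first term in the formula of the abstract is the counterpart of these convex estimates, and we do not claim its form as new. Running an optimal convex method at every point of a grid in $p$ would multiply that term by $L/\varepsilon$.

In this paper we determine the cost of the nonconvex parameter up to absolute constants. The upper estimate (Theorem 5.1) needs only continuity in $p$. For Lipschitz constraints it removes the logarithm from the term containing $L/\varepsilon$, and it adapts to the degree of infeasibility at each $p$. The algorithm uses neither $L$ nor $\varepsilon$. The lower estimate (Theorem 6.1) matches it, both in the worst case and for prescribed profiles of infeasibility. For $K=L=1$ and $m\ge\varepsilon^{-2}$ the exact order is $\varepsilon^{-3}$, even for constraints that are affine in $p$ and in $x$ separately. For constraints nonincreasing in $p$ it is $\varepsilon^{-2}$. To our knowledge, matching estimates for the nonmonotone problem have not been obtained before. We count aggregated problems only and do not estimate the arithmetic cost of choosing the weights.

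Several ideas come from elsewhere. One of our two rules for the weights is a nearest point iteration in the manner of Gilbert (1966). The other is a center of gravity method based on the Wills functional (Hadwiger, 1975); related potentials and centroids of inflated sets appear in Liu, et al. (2020) and Gollapudi, et al. (2021). Halbey, et al. (2027) remove a logarithm in convex minimization by keeping old oracle answers and recomputing their cuts, as we do. Integral estimates over the parameter go back to Hansen, et al. (1991) and Bachoc, et al. (2021). Our lower estimate uses the string guessing argument and nested construction of Braun, et al. (2017).

Section 2 recalls the insurance model. Section 3 gives the algorithm and the result for this model, and section 4 compares the two algorithms on an example. The general upper estimate is proved in section 5 and the lower estimate in section 6.

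## 2 Insurance optimization problem

We use the model of Digas, et al. (1998). A region consists of $N$ cells with property values $D_i>0$. It is served by $M$ companies with capitals $K_j>0$ and transaction costs $c_{ij}>0$. Company $j$ covers a share $x_{ij}$ of cell $i$, and
$$\mathcal X=\Big\{X=(x_{ij}):\ x_{ij}\ge0,\ \sum_{j=1}^Mx_{ij}=1\Big\}.$$
A scenario is a set $I$ of destroyed cells, taken from a given family $\mathcal I$. At premium $p$, the risk of company $j$ in scenario $I$ is
$$r_j^I(p,X)=\sum_{i\in I}D_ix_{ij}+\sum_{i=1}^N(c_{ij}-p)x_{ij}-K_j .$$
The problem is
$$\text{minimize } p,\qquad r^I_j(p,X)\le0\ \ (j\le M,\ I\in\mathcal I),\qquad p\ge0,\ X\in\mathcal X. \tag{2.1}$$
Let $p_*$ be the optimal premium and $\mathcal X_*$ the set of optimal matrices. Put
$$m=M|\mathcal I|,\qquad C=\max_{i,j}(D_i+c_{ij}),\qquad R=NC+\max_jK_j,\qquad \kappa=\min_jK_j/C .$$
All risks are negative at $p=C$. Hence $p_*\le C$, and $|r^I_j|\le R$ on $[0,p_*]\times\mathcal X$.

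## 3 Solution algorithm

Write $Z=\mathcal X$ and let $h(p,x)\in\mathbb R^m$ be the vector of all risks. In this notation the algorithm will apply unchanged in section 5. Norms are Euclidean, vector inequalities are componentwise, and $v_+$ is the componentwise positive part of $v$.

For $a\ge0$ and a vector of weights $\lambda\ge0$, the *aggregated problem* is
$$\text{minimize } p,\qquad p\ge a,\qquad \langle\lambda,h(p,u)\rangle\le0,\qquad u\in Z. \tag{3.1}$$
For a finite set $V\subset\mathbb R^m$ let
$$\rho(V)=\min\{|w_+|:\ w\in\operatorname{conv}V\}.$$
The optimality condition for a minimizer $w$ reads
$$\langle w_+,v\rangle\ge|w_+|^2=\rho(V)^2\qquad(v\in V). \tag{3.2}$$
For a nonempty convex compact set $A\subset\mathbb R^m$ let
$$f_A(y)=(2\pi)^{-m/2}e^{-\operatorname{dist}(y,A)^2/2},\qquad W(A)=\int f_A(y)\,dy,\qquad c(A)=\frac1{W(A)}\int yf_A(y)\,dy .$$
Up to scaling, $W$ is the Wills functional.

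The algorithm has one parameter $K>0$, and we put $\theta=K/\sqrt m$. It keeps a current value $p$ and a list of points $u\in Z$. Each entry $u$ carries a *record* $v(u)\in\mathbb R^m$, and $V$ denotes the current set of records. Initially $p=0$ and the list consists of one arbitrary point. *Round* $t=1,2,\dots$ has two parts.

**Revaluation.** Set $p^t=p$, and set $v(u)=h(p^t,u)$ for all entries $u$. Compute $\delta_t=\rho(V)$. If this minimum is attained at the convex combination $\sum\alpha_uv(u)$, set $x^t=\sum\alpha_uu$. If $\delta_t=0$, stop.

**Steps.** As long as $\rho(V)>\delta_t/4$, repeat the following *step*. If $\delta_t>\theta$, take
$$\lambda=w_+,\quad\text{where } w \text{ is a minimizer defining }\rho(V). \tag{3.3}$$
If $\delta_t\le\theta$, take
$$\lambda=c(A),\qquad A=\{y\ge0:\ |y|\le16K/\delta_t,\ \ \langle y,v\rangle\ge2K\ \ (v\in V)\}. \tag{3.4}$$
Find any solution $(p',u)$ of (3.1) with $a=p$. Replace $p$ by $p'$ and append $u$ to the list with the record $h(p',u)$. The older records are not changed until the next round.

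**Remark 3.1** By (3.2), the set $A$ contains $(16K/\delta_t)\,w_+/|w_+|$, so it is nonempty. Lemma 5.1 shows that $c(A)\in A$, so the weights are nonnegative. In the insurance model, (3.1) is solved as in Digas, et al. (1998): at a given $p$, the aggregate risk is minimized by giving each cell to a company with the least weighted cost.

Theorem 5.1 has the following consequence, in which we write $X^t$ for $x^t$.

**Proposition 3.1** *Apply the algorithm to (2.1) with $K=R\sqrt m$. In every round, the pair $(p^t+\delta_t/\kappa,X^t)$ satisfies all constraints of (2.1), and*
$$p^t\le p_*\le p^t+\delta_t/\kappa,\qquad \operatorname{dist}(X^t,\mathcal X_*)\le H\delta_t,$$
*where $H$ depends only on the data. Moreover, $\delta_{t+1}\le\delta_t/4$, and for $0<\varepsilon\le R$ the inequality $\delta_t\le\varepsilon$ is reached after at most $134\,m\,(\tfrac12+\ln(R/\varepsilon))$ steps.*

**Proof.** The risks are nonincreasing in $p$. Theorem 5.1 and (5.7) below therefore give $p^t\le p_*$, $|h(p^t,X^t)_+|\le\delta_t$, and the last sentence of the statement.

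If $r^I_j(p^t,X^t)>0$, then $C\sum_ix^t_{ij}>K_j$, so $\sum_ix_{ij}^t>\kappa$. Raising the premium by $\delta_t/\kappa$ thus lowers every positive risk by at least $\delta_t$ and raises no risk. This proves feasibility and the upper bound on $p_*$.

Finally, $|h(p_*,X^t)_+|\le\delta_t$. By Hoffman (1952), the distance to the solution set of a consistent linear system is at most a constant times the norm of the violation. Apply this to the system defining $\mathcal X_*$. ∎

## 4 An illustration

Take two cells, two companies and the single scenario $\{1,2\}$, with
$$D_1=D_2=\tfrac12,\quad c_{11}=\tfrac12,\quad c_{12}=\tfrac52,\quad c_{21}=c_{22}=\tfrac32,\quad K_1=2,\quad K_2=1.$$
Writing $\xi=x_{12}$ and $\zeta=x_{21}$, we have
$$h(0,X)=(2\zeta-\xi-1,\ 3\xi-2\zeta+1).$$
Thus $p_*=0$, and the only optimal matrix has $\xi=0$, $\zeta=1/2$. Both algorithms keep $p=0$.

The algorithm of Digas, et al. (1998) uses the weights $h(0,X^k)_+$, finds a matrix $U$ as in Remark 3.1, and minimizes $|h(0,\cdot)_+|$ on the segment $[X^k,U]$. Start it from the uniform matrix, whose risk vector is $(-\frac12,\frac32)$. The first $U$ has risk vector $(1,-1)$, and the line search gives $h(0,X^2)=(\frac5{17},\frac3{17})$. This vector has the form
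$$\frac{s}{1+s^2}(1\pm s,\ 1\mp s) \tag{4.1}$$
with $s=1/4$.

Under weights (4.1) with $0<s\le1/4$, cell 1 goes to company 1 and cell 2 to the company with the smaller weight. Hence $h(0,U)=(\mp1,\pm1)$. The point nearest to the origin on the segment between these two risk vectors has the form (4.1), with the signs reversed and $s$ replaced by $s/(1+2s^2)$. Its components are positive, so it is the result of the line search. Therefore $s_{k+1}^{-2}=s_k^{-2}+4+4s_k^2$, and
$$|h(0,X^k)_+|\sim\frac1{\sqrt{2k}},\qquad \operatorname{dist}(X^k,\mathcal X_*)\ge x^k_{12}\sim\frac1{2\sqrt k}.$$
This is the zigzag effect described by Canon and Cullum (1968). A residual of $10^{-6}$ takes about $5\cdot10^{11}$ steps.

In the algorithm of section 3, the weights have a positive scalar product with every existing record. Since $p$ stays at $0$, no matrix is returned twice. Remark 3.1 can produce only four matrices here, so the algorithm stops at the exact solution after at most four steps.

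## 5 Justification via nonconvex constraint aggregation

Consider the problem
$$\text{minimize } p,\qquad h(p,x)\le0,\qquad p\ge0,\ x\in Z. \tag{5.1}$$
Here $Z\subset\mathbb R^n$ is convex and compact, and $h:[0,\infty)\times Z\to\mathbb R^m$ is continuous with components convex in $x$. We assume that a feasible pair exists, which is weaker than condition (5.4) of Digas, et al. (1998). Let $p_*$ be the optimal value and $W_*$ the solution set.

Define the *infeasibility profile* and its truncation by
$$\varphi(p)=\min_{x\in Z}|h(p,x)_+|,\qquad\varphi_\varepsilon=\max\{\varphi,\varepsilon\},$$
and the upward oscillation of the constraints by
$$\operatorname{osc}[a,b]=\max\{|(h(q',x)-h(q,x))_+|:\ a\le q\le q'\le b,\ x\in Z\}.$$
The oscillation is subadditive over adjacent intervals. An *$\varepsilon$-partition* is a division of $[0,p_*]$ into consecutive closed intervals $I_1,\dots,I_J$ such that
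$$\operatorname{osc}I_j\le\eta_j/4,\qquad\text{where }\eta_j=\min_{I_j}\varphi_\varepsilon .$$
By uniform continuity, one exists for every $\varepsilon>0$. Finally, let
$$d(s)=\min\Big\{m,\frac{K^2}{s^2}\Big\},\qquad F(\delta)=\int_\delta^\infty\frac{d(s)}s\,ds=\begin{cases}K^2/(2\delta^2),&\delta\ge\theta,\\ m\big(\frac12+\ln\frac\theta\delta\big),&\delta\le\theta.\end{cases}$$
Up to absolute constants, $F(\delta)$ equals $m\ln(1+K^2/(m\delta^2))$.

**Theorem 5.1** *Apply the algorithm of section 3 to (5.1).*

*(i) For every $K>0$, all rounds are finite, $p^t\le p_*$ and $|h(p^t,x^t)_+|\le\delta_t$. Either the algorithm stops at a solution, or $\delta_t\to0$ and $\operatorname{dist}((p^t,x^t),W_*)\to0$.*

*(ii) Suppose that $|h|\le K$ on $[0,p_*]\times Z$. Let $k(\varepsilon)$ be the number of steps made before the first revaluation with $\delta_t\le\varepsilon$. For every $\varepsilon>0$ and every $\varepsilon$-partition,*
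$$k(\varepsilon)\le134\Big(F(\varepsilon)+\sum_{j=1}^{J-1}d(\eta_j)\Big). \tag{5.2}$$
*In particular, $k(\varepsilon)\le134F(\varepsilon)$ if $h$ is nonincreasing in $p$. If $|h(p,x)-h(q,x)|\le L|p-q|$ for $p,q\in[0,p_*]$ and $x\in Z$, then*
$$k(\varepsilon)\le134\Big(F(\varepsilon)+14L\int_0^{p_*}\frac{d(\varphi_\varepsilon(p))}{\varphi_\varepsilon(p)}\,dp\Big). \tag{5.3}$$

We need some properties of $W$.

**Lemma 5.1** *On nonempty convex compact subsets of $\mathbb R^m$ the following hold.*

*(a) $W$ is monotone and translation invariant, $W\ge1$, and $W(sA)\le s^mW(A)$ for $s\ge1$.*

*(b) If $A$ lies in a ball of radius $r\ge\sqrt m$, then $W(A)\le(3r/\sqrt m)^m$.*

*(c) $c(A)\in A$.*

*(d) If $A'\subset A$, $|v|\le1$, and $\langle v,y-c(A)\rangle\ge2$ for all $y\in A'$, then $\ln W(A')\le\ln W(A)-\frac14$.*

**Proof.** (a) The first two properties are clear, and $W=1$ on one-point sets. The last follows by a change of variables from $\operatorname{dist}(sy,sA)\ge\operatorname{dist}(y,A)$.

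(b) For the ball $B$ of radius $\sqrt m$ about the origin, $\operatorname{dist}(y,B)^2\ge|y|^2/2-m$. Hence $W(B)\le(2e)^{m/2}\le3^m$. Now use (a).

(c) Let $\pi_A$ be the projection onto $A$. We have $\nabla f_A(y)=(\pi_A(y)-y)f_A(y)$ and $\int\nabla f_A=0$. So $c(A)$ is a weighted average of the points $\pi_A(y)\in A$.

(d) Let $\Pi=\{y:\langle v,y-c(A)\rangle\le0\}$. A log-concave probability density gives mass at least $1/e$ to every closed halfspace containing its mean (Lovász and Vempala, 2007, Lemma 5.12). Since $f_A$ is log-concave and $f_{A'}\le f_A$,
$$\int_{\mathbb R^m\setminus\Pi}f_{A'}\le(1-e^{-1})W(A).$$
For $y\in\Pi$ and $a=\pi_{A'}(y)$ we have $\langle v,y-a\rangle\le-2$, so $|y+2v-a|^2\le|y-a|^2-4$. Thus $f_{A'}(y)\le e^{-2}f_{A'}(y+2v)$ on $\Pi$, and $\int_\Pi f_{A'}\le e^{-2}W(A')$. Adding the two estimates gives $W(A')\le W(A)/(1+e^{-1})$, and $\ln(1+e^{-1})>1/4$. ∎

**Proof of Theorem 5.1.** *1. Convergence.* If $a\le p_*$, every solution of (5.1) is feasible in (3.1). By induction, all aggregated problems have solutions, and the current value $p$ is nondecreasing and at most $p_*$. Convexity in $x$ gives
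$$\varphi(p^t)\le|h(p^t,x^t)_+|\le\delta_t. \tag{5.4}$$

Within round $t$, normalize the weights by $\mu=\lambda/|\lambda|$ under rule (3.3), and by $\mu=\delta_t\lambda/(16K)$ under rule (3.4). By (3.2) and Lemma 5.1(c), $|\mu|\le1$ and $\langle\mu,v\rangle\ge\delta_t/8$ for all existing records. The new record satisfies $\langle\mu,v\rangle\le0$. Records are uniformly bounded, so the vectors $\mu$ of one round are separated from each other by a fixed positive distance. The round is therefore finite.

Put
$$\sigma_t=\operatorname{osc}[p^t,p^{t+1}],\qquad\Delta_{t+1}=\delta_t/2+2\sigma_t,\qquad\Delta_1=\infty. \tag{5.5}$$
Every record of round $t$ has the form $v(u)=h(q,u)$ with $p^t\le q\le p^{t+1}$. Hence
$$|(h(p^{t+1},u)-v(u))_+|\le\sigma_t. \tag{5.6}$$
Applying (5.6) to the minimizing convex combination at the end of the round, we obtain
$$\delta_{t+1}\le\delta_t/4+\sigma_t=\Delta_{t+1}/2. \tag{5.7}$$
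If the algorithm stops, (5.4) shows that it stops at a solution. Otherwise $p^t$ converges, so $\sigma_t\to0$, and (5.7) gives $\delta_t\to0$. Every limit point of the bounded sequence $(p^t,x^t)$ is then feasible and has $p\le p_*$. This proves (i).

*2. The cost of a round.* From now on $|h|\le K$ on $[0,p_*]\times Z$. Let $k_t$ be the number of steps in round $t$, and let $G_t=F(\delta_t)-F(\Delta_t)$, with $F(\infty)=0$. If round $t$ uses (3.4), let $\omega_t$ be the value of $\ln W(A)$ for the set $A$ used at its last step. Otherwise let $\omega_t=0$, and also put $\omega_0=0$. All $\omega_t$ are nonnegative. We claim that
$$k_t\le134\,G_t+4(\omega_{t-1}-\omega_t). \tag{5.8}$$

Suppose first that $\delta_t>\theta$. The new record $v$ satisfies $\langle w_+,v\rangle\le0$, so for $\tau\in[0,1]$
$$\rho(V\cup\{v\})^2\le|(1-\tau)w_++\tau v|^2\le(1-\tau)^2\rho(V)^2+\tau^2K^2.$$
Minimizing in $\tau$ shows that each step increases $\rho^{-2}$ by at least $K^{-2}$. Before the last step, $\rho^{-2}<16/\delta_t^2$. Hence $k_t\le1+15K^2/\delta_t^2\le16K^2/\delta_t^2$. By (5.7),
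$$G_t\ge F(\delta_t)-F(2\delta_t)=\frac{3K^2}{8\delta_t^2},$$
and (5.8) follows.

Suppose now that $\delta_t\le\theta$. Let $A_1$ be the set used at the first step of the round. Lemma 5.1(d), applied to each new record divided by $K$, gives
$$k_t\le1+4(\ln W(A_1)-\omega_t). \tag{5.9}$$
Put $\chi=\min\{\Delta_t,2\theta\}/\delta_t$, so that $\chi\ge2$. We show that
$$\ln W(A_1)\le\omega_{t-1}+m\ln(96\chi). \tag{5.10}$$
If $\Delta_t>\theta/2$, Lemma 5.1(b) gives $\ln W(A_1)\le m\ln(48\theta/\delta_t)\le m\ln(96\chi)$, as required.

Let $\Delta_t\le\theta/2$. Then $t>1$ and $\delta:=\delta_{t-1}\le\theta$, so round $t-1$ also used (3.4). Let $A_0$, $V_0$ and $w$ be the set (3.4), the records and a minimizer in $\rho(V_0)$ at the beginning of its last step. By (3.2), the unit vector $\mu=w_+/|w_+|$ satisfies $\langle\mu,v\rangle\ge\delta/4$ for $v\in V_0$.

Take $y\in A_1$ and put $\bar y=\delta_ty/(16K)$. Then $\bar y\ge0$, $|\bar y|\le1$, and $\langle\bar y,h(p^t,u)\rangle\ge0$ for all entries $u$ present at the start of round $t$. By (5.6), $\langle\bar y,v\rangle\ge-\sigma_{t-1}$ for $v\in V_0$. With $\tau=\delta/(4\Delta_t)\le1/2$ we get
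$$\langle(1-\tau)\mu+\tau\bar y,\ v\rangle\ge\frac\delta4-\tau\Big(\frac\delta4+\sigma_{t-1}\Big)=\frac\delta8\qquad(v\in V_0).$$
Therefore $(16K/\delta)((1-\tau)\mu+\tau\bar y)\in A_0$. This means that $A_1$ lies in a translate of $(4\Delta_t/\delta_t)A_0=4\chi A_0$. Lemma 5.1(a) now proves (5.10).

Since $d(s)\ge m/4$ for $s\le2\theta$, we have $G_t\ge\frac m4\ln\chi>\frac16$. Also $m\ln(96\chi)\le8m\ln\chi\le32G_t$. Substituting these estimates and (5.10) into (5.9) gives (5.8).

*3. Summation over rounds.* If $\delta_1\le\varepsilon$, there is nothing to prove. Otherwise let $\delta_1,\dots,\delta_T>\varepsilon\ge\delta_{T+1}$. By (5.8),
$$\frac{k(\varepsilon)}{134}\le\sum_{t=1}^TG_t=F(\delta_T)+\sum_{t=1}^{T-1}\big(F(\delta_t)-F(\Delta_{t+1})\big), \tag{5.11}$$
and $F(\delta_T)\le F(\varepsilon)$.

For $q\le q'$ we have $\varphi(q')\le\varphi(q)+\operatorname{osc}[q,q']$. Taking for $q'$ the common endpoint of $I_j$ and $I_{j+1}$, we see that $\eta_{j+1}\le\frac54\eta_j\le2\eta_j$.

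Let $j(t)$ be the least index with $p^t\in I_{j(t)}$. Fix $t<T$, and write $j=j(t)$ and $\nu=j(t+1)-j(t)\ge0$. By (5.4), $\eta_j\le\delta_t$, so $\eta_{j+i}\le2^i\delta_t$. Hence
$$\Delta_{t+1}\le\frac{\delta_t}2+\frac12\sum_{i=0}^\nu\eta_{j+i}\le2^\nu\delta_t .$$
As $F$ and $d$ are nonincreasing,
$$F(\delta_t)-F(\Delta_{t+1})\le\int_{\delta_t}^{2^\nu\delta_t}\frac{d(s)}s\,ds\le\sum_{i=0}^{\nu-1}d(2^i\delta_t)\le\sum_{l=j(t)}^{j(t+1)-1}d(\eta_l).$$
The ranges of $l$ for different $t$ are disjoint subsets of $\{1,\dots,J-1\}$. So (5.11) gives (5.2).

*4. The two special cases.* If $h$ is nonincreasing in $p$, the oscillation vanishes and we take $J=1$.

In the Lipschitz case, construct the intervals from left to right. An interval starting at $a$ gets length $b/(5L)$, where $b=\varphi_\varepsilon(a)$, and the last one is cut off at $p_*$. The function $\varphi_\varepsilon$ is $L$-Lipschitz, so it stays in $[4b/5,6b/5]$ on this interval. Thus $\operatorname{osc}I_j\le b/5\le\eta_j/4$. For $j<J$,
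$$L\int_{I_j}\frac{d(\varphi_\varepsilon)}{\varphi_\varepsilon}\,dp\ge\frac16\,d\Big(\frac{6b}5\Big)\ge\frac2{27}\,d\Big(\frac{4b}5\Big)\ge\frac{d(\eta_j)}{14}.$$
This proves (5.3). ∎

**Remark 5.1** Suppose, in the Lipschitz case, that $\varphi(p)\ge\gamma(p_*-p)$ on $[0,p_*]$ for some $\gamma>0$. Then $p_*-p^t\le\delta_t/\gamma$, and for $\varepsilon\le\gamma p_*$ the integral in (5.3) is at most $(m/\gamma)(1+\ln(\gamma p_*/\varepsilon))$. The number of steps is then logarithmic in the accuracy without any monotonicity in $p$.

## 6 Optimality of the estimates

We consider *methods* of the following kind. A method knows the function $h$, defined on $[0,\infty)\times\mathbb R^n$, and one point of $Z$. It learns more about $Z$ only through queries $(a,\lambda)$ with $a\ge0$, $\lambda\ge0$. There are two types of queries:

- The first returns a solution $(p,u)$ of (3.1) in which $u$ minimizes $\langle\lambda,h(p,\cdot)\rangle$ on $Z$, or reports that there is none.
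- The second returns a minimizer of $\langle\lambda,h(a,\cdot)\rangle$ on $Z$.

The method may use randomness and unlimited computation. It outputs a number $p\ge0$, which is *correct* if $p\le p_*$ and $\varphi(p)\le\varepsilon$. The method is *reliable* on a class if its output is correct with probability at least $2/3$ for every problem of the class and every way of breaking ties in the answers.

Let $\mathcal P(m,K,L)$ be the class of problems (5.1), with $n$ arbitrary, for which $p_*\le1$ and, on $[0,1]\times Z$, the map $h$ is bounded in norm by $K$ and is $L$-Lipschitz in $p$. Our algorithm, stopped when $\delta_t\le\varepsilon$, is always correct on this class. A problem is *biaffine* if $h$ is affine in $p$ and in $x$ separately.

**Theorem 6.1** *There is an absolute constant $c_0>0$ with the following properties. Let $m\ge2$, $0<\varepsilon\le K$, and $\mathcal P=\mathcal P(m,120K,120L)$.*

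*(a) Let $\psi:[0,1]\to[0,K]$ be $L$-Lipschitz with $\psi(1)=0$. Suppose that $\psi\ge\varepsilon$ on $[0,P]$ and $\psi(P)=\varepsilon$. For every method reliable on $\mathcal P$ there is a problem in $\mathcal P$, with $2\psi\le\varphi\le4\psi$ on $[0,1]$, on which the expected number of queries is at least*
$$c_0\Big(F(\varepsilon)+L\int_0^P\frac{d(\psi(p))}{\psi(p)}\,dp\Big). \tag{6.1}$$

*(b) Let $\varepsilon\le L$. A method reliable on the biaffine problems of $\mathcal P$ with $h$ nonincreasing in $p$ makes at least $c_0F(\varepsilon)$ queries in expectation on one of them.*

*(c) Let $4\varepsilon\le L\le K$ and $m\ge L/\varepsilon$. A method reliable on the biaffine problems of $\mathcal P$ makes at least $c_0\,d(\varepsilon)L/\varepsilon$ queries in expectation on one of them.*

*In each case the bound holds for a suitable way of breaking ties.*

If $\psi(p)=\max\{0,\varepsilon-L(p-P)\}$ for $p\ge P$, then $p_*=P+\varepsilon/L$ in (a). The interval $[P,p_*]$ then contributes only $O(F(\varepsilon))$ to (5.3). So (5.3) and (6.1) agree up to an absolute factor for every such profile.

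All hard problems have the same form. Let $x=(y,w)\in\mathbb R^m\times\mathbb R^{J+1}$, let $E_0,\dots,E_J$ be the coordinate vectors of $\mathbb R^{J+1}$, and put
$$h(p,x)=y+\sum_{j=0}^Jw_jb_j(p).$$
The curves $b_j$ are continuous, $b_0(p)\le0$ for $p\ge1$, and for each $j\ge1$ there is $p_j\in[0,P]$ with $b_j(p_j)=0$.

A *chain* is a sequence of signs $s_1,\dots,s_\ell\in\{\pm1\}$ together with vectors $y_l=y_l(s_1,\dots,s_l)\in\mathbb R^m$. We require that, for all $\lambda\ge0$ and all values of the signs, the numbers $\vartheta_l=\min_{s_l=\pm1}\langle\lambda,y_l\rangle$ satisfy
$$\vartheta_1\le\vartheta_2\le\dots\le\vartheta_\ell\le0. \tag{6.2}$$
Finitely many chains, each with its own signs, are grouped into *blocks* $1,\dots,J$. In a *basic problem*, $Z$ is the convex hull of the following *generators*: the initial point $(0,E_0)$, and the points $(y_l,E_j)$ for all vectors $y_l$ in the chains of block $j$, $j=1,\dots,J$. The *$j$-th modification* has the additional generator $(0,E_j)$. Its optimal value is at most $p_j\le P$.

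**Lemma 6.1** *Suppose that $\varphi>\varepsilon$ on $[0,P]$ in every basic problem, and let $S$ be the total number of signs. A method reliable on all basic problems and their modifications makes at least $S/6$ queries in expectation on some basic problem, for a suitable way of breaking ties.*

**Proof.** Given a query $(a,\lambda)$, assign a *key* to each point $u$. For the second type of query the key is $\langle\lambda,h(a,u)\rangle$. For the first type it is the pair $(q,\langle\lambda,h(q,u)\rangle)$, ordered lexicographically, where $q\ge a$ is least with $\langle\lambda,h(q,u)\rangle\le0$. If there is no such $q$, the key is $+\infty$. The initial point always has a finite key.

Since $h$ is linear in $x$, a generator with the least key gives a valid answer. For fixed $j$, the key of $(y,E_j)$ is a nondecreasing function of $\langle\lambda,y\rangle$.

We answer each query by the following procedure, which starts afresh at the beginning of every chain. In each chain that has not been read to the end, guess for the first unread sign $s_l$ a value minimizing $\langle\lambda,y_l\rangle$. Call the resulting point the *candidate* of the chain. Choose a candidate with the least key and read the corresponding sign. Stop if the guess was right or if all signs have been read, and otherwise repeat. Then answer with the best of the initial point and the generators read. All ties are broken by a fixed rule.

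If the procedure stops at a right guess, the last candidate is a generator, and its key is at most that of every other candidate. By (6.2), its key is at most that of every unread generator. It is also at most the key of $(0,E_j)$ for every block $j$ containing an unread sign. Hence the answer is valid for the basic problem. It is also valid for the $j$-th modification, unless all signs of block $j$ have been read. In that modification we give the same answer whenever it is valid.

Now choose the signs independently and uniformly, and let $Q$ be the number of queries on the basic problem. A sign read for the first time is independent of everything that has happened before. With probability $1/2$ it agrees with the guess and ends the current query. So the expected number of distinct signs read is at most $2\,\mathbb EQ$.

Run the method on the basic problem and on its $j$-th modification with the same signs and the same randomness. A correct output exceeds $P$ in the first run and does not exceed $P$ in the second. The runs must therefore differ with probability at least $1/3$. They can differ only if the first run reads all signs of block $j$. Summing over the blocks gives $2\,\mathbb EQ\ge S/3$. Some choice of signs attains at least the average. ∎

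**Proof of Theorem 6.1.** Let $e_1,\dots,e_m$ be the coordinate vectors of $\mathbb R^m$, and put
$$f_i=e_{2i-1}-e_{2i},\qquad g_i=e_{2i-1}+e_{2i},\qquad z=m^{-1/2}(1,\dots,1).$$
We bound $\varphi$ from below as follows. If $\lambda\ge0$ is nonzero and $\langle\lambda,h(p,u)\rangle\ge\beta$ for all generators $u$, then $\varphi(p)\ge\beta/|\lambda|$.

A *flat block* of size $\nu\le m/2$ and height $\beta$ consists of $\nu$ chains of length one, with vectors $s_i\beta\sqrt\nu f_i$, $i\le\nu$. Condition (6.2) clearly holds. Its *normal* is the unit vector
$$\mu=\frac1{2\sqrt\nu}\sum_{i\le\nu}(g_i+s_if_i)\ge0,$$
whose scalar product with each vector of the block is $\beta$.

For part (a) take $b_0(p)=4\psi(p)z$, with $\psi=0$ beyond $1$. The initial point then shows that $\varphi\le4\psi$. It suffices to obtain the two terms of (6.1) separately.

*1. The integral term.* Put $p_1=0$, $\psi_j=\psi(p_j)$ and $p_{j+1}=p_j+\psi_j/(2L)$, and let $J$ be the last index with $p_J\le P$. Let block $j$ be flat, with height $6\psi_j$, normal $\mu_j$, and
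$$\nu_j=\big\lfloor\min\{m/2,K^2/\psi_j^2\}\big\rfloor\ge d(\psi_j)/4$$
chains. Take
$$b_j(p)=108\,t_j(p)z,\qquad t_j(p)=\min\{L|p-p_j|,K\}.$$
The chain vectors have norm at most $6\sqrt2K$, so all these problems belong to $\mathcal P$. Note that $\psi(p)\le\psi_j+t_j(p)$ for every $j$.

Fix $p\in[0,1]$, let $p_j$ be the nearest of $p_1,\dots,p_J$, and take $\lambda=\mu_j+z$. Then $|\lambda|\le2$, $\langle\lambda,z\rangle\ge1$, and $z$ is orthogonal to all $f_i$. The value $\langle\lambda,h(p,u)\rangle$ is at least $4\psi(p)$ at the initial point. At the generators of block $j$ it is at least $6\psi_j+108t_j(p)\ge4\psi(p)$.

Consider a block $l\ne j$, and put $\bar\psi=\max\{\psi_j,\psi_l\}$. Since $\psi_{i+1}\le\frac32\psi_i$, we have $L|p_j-p_l|\ge\bar\psi/3$. Also $|p-p_l|\ge|p_j-p_l|/2$, so $t_l(p)\ge\bar\psi/6$. Every vector $y$ of block $l$ satisfies
$$|\langle\mu_j,y\rangle|\le6\psi_l\sqrt{\nu_l/\nu_j}\le12\bar\psi .$$
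Indeed, $\nu_l\le\nu_j$ if $\psi_l\ge\psi_j$, and $\psi_l^2\nu_l\le2\psi_j^2\nu_j$ otherwise. So the value at the generators of block $l$ is at least
$$108t_l(p)-12\bar\psi\ge36t_l(p)\ge4\psi(p),$$
because $\psi(p)\le7t_l(p)$. Hence $\varphi\ge2\psi$, and Lemma 6.1 applies.

On $[p_j,p_{j+1}]\cap[0,P]$ we have $\psi\ge\psi_j/2$. This interval contributes at most $4d(\psi_j)\le16\nu_j$ to $L\int_0^Pd(\psi)\psi^{-1}dp$. As $S=\sum\nu_j$, we obtain the integral term.

*2. The term $F(\varepsilon)$.* In the preceding construction $\psi_J\le2\psi(P)=2\varepsilon$, so $S\ge d(\varepsilon)/16$. If $\theta<16\varepsilon$, then $F(\varepsilon)\le4d(\varepsilon)$, and that construction suffices.

Otherwise put $\ell=\lfloor\log_{16}(\theta/\varepsilon)\rfloor\ge1$ and $\nu=\lfloor m/2\rfloor$. Take a single block, with $p_1=P$ and $b_1(p)=4\min\{L|p-P|,K\}z$, consisting of $\nu$ chains of length $\ell$. In chain $i$ let
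$$\gamma^i_l=\sum_{r\le l}4^{-r}s_r,\qquad y_l=6K\,4^{-l}\Big(s_l(f_i-\gamma^i_{l-1}g_i)-\tfrac13 4^{-l}g_i\Big).$$
These problems belong to $\mathcal P$. For $\lambda\ge0$ put $\alpha=\langle\lambda,f_i\rangle$ and $\beta=\langle\lambda,g_i\rangle\ge0$. Then
$$\vartheta_l=-6K\,4^{-l}\big(|\alpha-\gamma^i_{l-1}\beta|+\tfrac134^{-l}\beta\big).$$
The bracket for $l+1$ is at most $|\alpha-\gamma^i_{l-1}\beta|+\frac{13}{12}4^{-l}\beta$, hence at most four times the bracket for $l$. This proves (6.2).

Now take $\lambda=(2\sqrt\nu)^{-1}\sum_i(g_i+\gamma^i_\ell f_i)$. We have $\lambda\ge0$, $|\lambda|\le1$ and $\langle\lambda,z\rangle=\sqrt{\nu/m}\ge1/2$. Since $s_l(\gamma^i_\ell-\gamma^i_{l-1})\ge\frac234^{-l}$,
$$\langle\lambda,y_l\rangle\ge2K\,16^{-l}/\sqrt\nu\ge2\theta\,16^{-\ell}\ge2\varepsilon.$$
As $\psi(p)\le\varepsilon+\min\{L|p-P|,K\}$, every generator satisfies $\langle\lambda,h(p,u)\rangle\ge2\psi(p)$. Thus $\varphi\ge2\psi$. The number $S=\nu\ell$ is at least an absolute constant times $F(\varepsilon)$, and (a) is proved.

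*3. Part (b).* Use the two constructions with $\psi(p)=\varepsilon(1-p)$ and $P=0$. Each then has a single block. Replace $b_1$ by zero, and take $b_0(p)=4\varepsilon(1-p)z$ for all $p\ge0$. The problems become biaffine and nonincreasing in $p$. Nothing changes at $p=0$, so Lemma 6.1 still applies.

*4. Part (c).* Put $J=\lfloor L/(2\varepsilon)\rfloor$, $p_j=j\varepsilon/L$ and $P=1/2$. All blocks are flat, with height $4\varepsilon$ and size
$$\nu=\lfloor\min\{m/4,K^2/\varepsilon^2\}\rfloor\ge d(\varepsilon)/8.$$
As $2\nu+J\le m$, there are coordinate vectors $e'_1,\dots,e'_J$ not used by the blocks. Let
$$b_0(p)=8\varepsilon(1-p)\sum_{j=1}^Je'_j,\qquad b_l(p)=16L(p-p_l)\sum_{j\ne l}\frac{e'_j}{j-l}\quad(1\le l\le J).$$
The last sum has norm at most $\pi/\sqrt3$, whatever $J$ is. On $[0,1]$ all curves and their derivatives therefore have norm at most $30L$. The problems are biaffine and belong to $\mathcal P$.

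Fix $p\in[0,1/2]$, let $p_j$ be the nearest of the points $p_l$, and take $\lambda=\mu_j+e'_j$, where $\mu_j$ is the normal of block $j$. For $l\ne j$ we have $(p-p_l)/(j-l)\ge\varepsilon/(2L)$, so $\langle\lambda,b_l(p)\rangle\ge8\varepsilon$. Every chain vector satisfies $\langle\lambda,y\rangle\ge-4\varepsilon$. In block $j$ itself, $\langle\lambda,b_j(p)\rangle=0$ and $\langle\lambda,y\rangle=4\varepsilon$. Finally, $\langle\lambda,b_0(p)\rangle\ge4\varepsilon$. Hence $\varphi(p)\ge4\varepsilon/\sqrt2>\varepsilon$, and Lemma 6.1 with $S=J\nu$ proves (c). ∎

**Corollary 6.1** *Let $m\ge2$ and $0<\varepsilon\le\min\{K,L\}/240$. Among methods reliable on $\mathcal P(m,K,L)$, the least worst-case expected number of queries equals, up to absolute constants,*
$$m\ln\Big(1+\frac{K^2}{m\varepsilon^2}\Big)+\frac L\varepsilon\min\Big\{m,\frac{K^2}{\varepsilon^2}\Big\}.$$
*The algorithm of section 3 attains this order.*

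**Proof.** For the upper estimate use (5.3) and $\varphi_\varepsilon\ge\varepsilon$. For the lower estimate apply Theorem 6.1(a) with $K/120$, $L/120$, the profile $\psi(p)=\min\{\varepsilon,L(1-p)/120\}$, and $P=1-120\varepsilon/L\ge1/2$. Dividing $K$ by $120$ changes $d$ and $F$ by bounded factors. ∎

## 7 References

1. Bachoc, F., Cesari, T., Gerchinovitz, S., 2021, Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977.
2. Boros, E., 1986, On the complexity of the surrogate dual of 0–1 programming, Zeitschrift für Operations Research, 30, A145–A153.
3. Braun, G., Guzmán, C., Pokutta, S., 2017, Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory, IEEE Transactions on Information Theory, 63, 4709–4724.
4. Canon, M.D., Cullum, C.D., 1968, A tight upper bound on the rate of convergence of the Frank–Wolfe algorithm, SIAM Journal on Control, 6, 509–516.
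5. Digas, B.V., Ermoliev, Yu.M., Kryazhimskii, A.V., 1998, Guaranteed optimization in insurance of catastrophic risks. IIASA Interim Report IR-98-082.
6. Ermoliev, Yu.M., Kryazhimskii, A.V., Ruszczyński, A., 1997, Constraint aggregation principle in convex optimization, Mathematical Programming, 76, 353–372.
7. Gilbert, E.G., 1966, An iterative procedure for computing the minimum of a quadratic form on a convex set, SIAM Journal on Control, 4, 61–80.
8. Gollapudi, S., Guruganesh, G., Kollias, K., Manurangsi, P., Paes Leme, R., Schneider, J., 2021, Contextual recommendations and low-regret cutting-plane algorithms. arXiv:2106.04819.
9. Hadwiger, H., 1975, Das Wills'sche Funktional, Monatshefte für Mathematik, 79, 213–221.
10. Halbey, J., Welzel, K., Pokutta, S., 2027, Logarithmic oracle complexity for convex minimization with linear oracles. arXiv:2612.41315.
11. Hansen, P., Jaumard, B., Lu, S.-H., 1991, On the number of iterations of Piyavskii's global optimization algorithm, Mathematics of Operations Research, 16, 334–350.
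12. Hoffman, A.J., 1952, On approximate solutions of systems of linear inequalities, Journal of Research of the National Bureau of Standards, 49, 263–265.
13. Klein, P., Young, N.E., 2015, On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms, SIAM Journal on Computing, 44, 1154–1172.
14. Kryazhimskii, A.V., Paschenko, S.V., 2001, On the problem of optimal compatibility, Journal of Inverse and Ill-Posed Problems, 9, 283–300.
15. Liu, A., Paes Leme, R., Schneider, J., 2020, Optimal contextual pricing and extensions. arXiv:2003.01703.
16. Lovász, L., Vempala, S., 2007, The geometry of logconcave functions and sampling algorithms, Random Structures and Algorithms, 30, 307–358.
17. Müller, B., Muñoz, G., Gasse, M., Gleixner, A., Lodi, A., Serrano, F., 2022, On generalized surrogate duality in mixed-integer nonlinear programming, Mathematical Programming, doi:10.1007/s10107-021-01691-6.
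18. Nemirovski, A.S., Yudin, D.B., 1983, Problem Complexity and Method Efficiency in Optimization. Wiley.
19. Optimal oracle complexity across all dimensions with quadratic work per iteration, 2026. arXiv:2612.37288.
20. Rovenskaya, E.A., 2004, The problem of the optimal compatibility parameter for a class of equations in a Banach space, Zhurnal Vychislitel'noi Matematiki i Matematicheskoi Fiziki, 44, 2150–2166 (in Russian).
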